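# THE CRITICAL RATE FOR ANALYTIC PHASE RETRIEVAL FROM RANDOM INTENSITY MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many randomly placed 1-intensity measurements $|\langle f,e_\lambda\rangle|$ are needed to identify every function $f$ in the Hardy space of the unit disc up to a unimodular constant. The nodes $\lambda$ form a Poisson process with $\frac{\kappa}{2\pi}\log\log\frac{e}{1-|z|^2}$ points per unit of hyperbolic area. If $\kappa>1$, then almost surely the measurements identify all Hardy functions simultaneously, and even all analytic functions of polynomial growth. If $\kappa<1$, then almost surely two linearly independent inner functions have the same measurements. The threshold is therefore the same for all Hardy spaces and all standard weighted Bergman spaces. The case $\kappa=1$ is left open. The proof has three parts: an entropy estimate, a real interpolation theorem at random nodes, and a rounding algorithm for oscillatory integrals.

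**Key words** phase retrieval; Hardy space of the unit disc; Szegö kernel; Poisson process; critical density; inner function

**2010 MR Subject Classification** 30H10; 30H20; 94A20; 60G55

## 1 Introduction

Optical detectors record intensities and lose phases. For a signal $f$ in the Hardy space $H^2(\mathbb D)$, the simplest intensities are taken against the normalized Szegö kernels

$$e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\overline az},\qquad |\langle f,e_a\rangle|=\sqrt{1-|a|^2}\,|f(a)|.$$

These are the 1-intensity measurements. Following Li and Zhou [14], Qu, Qian, Deng, Li and Zhou [18] reconstructed $f$ from one sample value and intensities against Takenaka-Malmquist systems. Their first scheme needs only 1-intensities, but it uses a continuum of them. We ask how many are really required.

When phases are available, the answer is Blaschke's theorem: the values on a sequence $\Lambda$ determine every $f\in H^2$ exactly when $\sum_\Lambda(1-|\lambda|)=\infty$. Without phases, uniqueness is known on suitable unions of lines and circles [6, 15, 16]. Discrete sets spread over the whole disc are much less understood; see the problem posed in [1, Remark 3.6]. In the Fock space, lattices never give uniqueness [2], but certain randomly constructed sets of bounded density do [7, 10].

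For Poisson sampling in the disc, the critical density turns out to be unbounded, and it can be computed. Let

$$d\sigma(z)=\frac{2\,dA(z)}{\pi(1-|z|^2)^2},$$

which is hyperbolic area divided by $2\pi$. A function has *polynomial growth* if it is $O((1-|z|)^{-A})$ for some $A$.

**Theorem 1.1** Let $\Lambda$ be a Poisson process in $\mathbb D$ with intensity $D(z)\,d\sigma(z)$, where $D\ge0$ is locally integrable.

(i) Suppose that
$$\liminf_{|z|\to1}\frac{D(z)}{\log\log\frac1{1-|z|}}>1.$$
Then almost surely, any two analytic functions of polynomial growth with the same modulus on $\Lambda$ differ by a unimodular constant factor.

(ii) Suppose that
$$\limsup_{|z|\to1}\frac{D(z)}{\log\log\frac1{1-|z|}}<1.$$
Then almost surely there are linearly independent inner functions $f,g$ with $|f|=|g|$ on $\Lambda$.

Thus the critical number of random 1-intensities in $\{|z|<r\}$ is asymptotically

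$$\frac1{1-r}\,\log\log\frac1{1-r}. \tag{1.1}$$

This applies to every space that contains $H^\infty$ and consists of analytic functions of polynomial growth. We do not treat the borderline case, deterministic node sets, or stability under noise.

Here is an informal explanation of (1.1). At depth $n=\log\frac1{1-|z|}$, the derivative of $\log(f/g)$ can turn about $\sqrt n$ times per unit of hyperbolic length, and at most places no faster. When it turns fast, each measurement imposes one real congruence modulo $\pi$ on its phase. Solving such congruences at density $D$ requires a frequency of about $e^{D/2}$. The threshold is reached when $e^{D/2}=\sqrt n$.

Part I, in Section 2, proves (i). Part II, in Section 3, constructs analytic functions whose imaginary parts interpolate at random nodes. Part III, in Section 4, uses them to prove (ii). Section 5 gives two examples.

We write $y=y(z)=1-|z|^2$ and $y_x=y(x)$. The pseudo-hyperbolic distance is $\rho$, and $B(x,s)=\{z:\rho(x,z)<s\}$. For a Euclidean disc $\Delta$, the concentric disc of $j$ times its radius is $j\Delta$. Standard facts on Hardy spaces are in [9]. Thinning, superposition and Mecke's formula for Poisson processes are in [12].

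## 2 Part I: Phase Retrieval above the Critical Rate

In this section $N=\log(e/y)$. After thinning, we may assume that the intensity near $\partial\mathbb D$ is $\kappa\log N\,d\sigma$ with $\kappa>1$. Fix $\frac12<\beta<\min\{1,\frac\kappa2\}$. The integer $n$ tends to infinity, and $\ell=\log n$.

The first lemma shows that each random node costs a full factor of the precision to which a function is known, even when the function oscillates rapidly.

**Lemma 2.1** Let $\Delta$ be a fixed disc of radius at most $1$, and let $q$ be analytic on $6\Delta$ with

$$\sup_{6\Delta}|q'|\le\min\Big\{n,\ e^{\ell^{2/3}}\big(1+\sup_\Delta|q'|\big)\Big\}. \tag{2.1}$$

Let $z_1,\dots,z_j$, with $j\le C\ell$, be independent points of $\Delta$ with densities at most $C$. Let $n^{-C}\le\eta\le1$. Outside an event of probability at most $\eta^je^{o(\ell^2)}$, there is no analytic $F$ with

$$|F'-e^q|\le\eta|e^q|\ \text{ on }\overline{2\Delta},\qquad \operatorname{Re}F(z_1)=\dots=\operatorname{Re}F(z_j).$$

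**Proof** Rescale so that $\Delta=\mathbb D$, and put $u=\operatorname{Re}\int e^q$. Truncating the Taylor series and adjusting its linear term gives a polynomial $p$ of degree $d\le C\ell$ with

$$|p-q|+|p'-q'|\le\tfrac1{10}\ \text{ on }4\Delta,\qquad |p'(0)|\ge c.$$

The derivative of $\vartheta\mapsto\operatorname{Re}p(2e^{i\vartheta})$ has maximum modulus at least $c\sup_\Delta|p'|$. Its extension to $|\operatorname{Im}\vartheta|\le\log2$ is bounded by $Ce^{\ell^{2/3}}\sup_\Delta|p'|$. By Jensen's formula it has $O(\ell^{2/3})$ zeros in a period. Call the corresponding points of $\partial(2\Delta)$ *sinks*.

From $z\in\Delta$, follow a curve on which $\operatorname{Im}p$ is constant and $\operatorname{Re}p$ decreases, until it reaches $\partial(2\Delta)$. Then follow this circle, with $\operatorname{Re}p$ decreasing, to a sink. By Crofton's formula the path has length at most $Cd$. Let $I(z)$ be the integral of $|e^q|$ along it with respect to arc length.

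Let $s(z)\le1$ be the largest radius of a disc centred at $z$ whose image under $p$ has diameter at most $1/10$. Then $s$ is 1-Lipschitz and $s\ge c/n$. We claim that

$$I(z)\le C\ell^4s(z)|e^{q(z)}|. \tag{2.2}$$

Stop the path when $\operatorname{Re}p$ has dropped by $\ell$ or the circle is reached, whichever comes first. Let $L$ be the diameter of this initial arc. On the arc, $|p-p(z)|\le\ell$. By Bernstein's lemma and Koebe's distortion theorem, a polynomial of degree $d$ bounded by $1$ on a continuum of diameter $L$ is bounded by $C$ within distance $L/d^2$ of it. Hence $s(z)\ge cL/\ell^3$, and the arc has length at most $CdL\le C\ell^4s(z)$. If the drop was $\ell$, the rest of the path contributes at most $Cd|e^{q(z)}|/n$. Otherwise $L\ge1$, and the bound on the total length suffices. This proves (2.2).

For every real $a$ and every $\tau>0$,

$$\operatorname{area}\{z\in\Delta:|u(z)-a|\le\tau s(z)|e^{q(z)}|\}\le C\tau. \tag{2.3}$$

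Indeed, on the disc of radius $s(z)/2$ about $z$, one directional derivative of $u$ is at least $c|e^{q(z)}|$. So the set has area at most $C\tau s(z)^2$ in that disc, and Vitali's covering lemma gives (2.3).

Group the $z_i$ by their sinks. In each group choose a leader that minimizes $I$. If $F$ exists and $z_k$ is the leader of $z_i$, then integration along the two paths gives

$$|u(z_i)-u(z_k)|\le2\eta I(z_i)\le C\eta\ell^4s(z_i)|e^{q(z_i)}|.$$

There are at most $j^j$ assignments of leaders. Fix one and condition on its leaders. The displayed inequalities become independent events, each of probability at most $C\eta\ell^4$ by (2.3). There are $j-O(\ell^{2/3})$ of them, and the lemma follows. □

Let $P_n$ be the normalized restriction of $dA/y$ to $\{n\le N\le2n\}$. For $a\in\mathbb D$ and a fixed $R\in(\frac12,1)$, put

$$m_a(w)=\frac{a+Rw}{1+\overline aRw}.$$

**Lemma 2.2** Let $f,g=O(y^{-A})$ be linearly independent analytic functions, and let $\{\Delta_i\}$ be finitely many discs with $10\Delta_i\subset\mathbb D$. There is $M$, depending only on $A$ and $R$, such that for all large $n$ the following holds for a set of $a$ of $P_n$-measure at least $\frac12$.

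Let $\Phi$ be the logarithmic derivative of $(f/g)\circ m_a$. There is a set $S\subset2\mathbb D$ of at most $M$ points, containing the zeros of $(fg)\circ m_a$ in $\mathbb D$, such that

(1) a positive multiple of $\Phi$ equals $Qe^q$, where $|q|\le n^\beta$ on $\mathbb D$ and $Q$ is a quotient of monic polynomials of degree at most $M$ with zeros in $S$;

(2) $\log\Phi$ satisfies (2.1) for every $\Delta_i$ with $10\Delta_i\cap S=\emptyset$.

**Proof** Let $H\not\equiv0$ have polynomial growth. For large $n$, Jensen's formula bounds the sum of $y$ over the zeros of $H$ in $\{N\le5n\}$ by $Cn$, where $C$ depends only on the growth exponent. It also bounds the means of $|\log|H||$ on the circles in $\{n/4\le N\le5n\}$ by $Cn$.

Put $\Psi=f'/f-g'/g$ and $b=y|\Psi'/\Psi|$. Let $v$ be either $\log|\Psi|$ or, if $b\not\equiv0$, $\log b$. We claim that for all $T>0$,

$$\frac1n\int_{\{n/2\le N\le3n,\ |v|\le T\}}y^2|\nabla v|^2\,\frac{dA}y\le CT. \tag{2.4}$$

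Let $\chi$ be the even function with $\chi(0)=0$ and $\chi''=T^{-1}1_{[-T,T]}$. Then $0\le\chi(v)\le|v|$, and in the sense of distributions

$$T^{-1}|\nabla v|^21_{\{|v|\le T\}}\le\Delta\chi(v)+|\Delta v|.$$

Test this against $\tau(N/n)\log(1/|z|)$, where $\tau$ is a smooth cut-off equal to $1$ on $[\frac12,3]$ and supported in $[\frac14,5]$. The test function is $O(y)$, and its Laplacian is $O(1/(ny))$. The two consequences of Jensen's formula now give (2.4).

Take $v=\log|\Psi|$ and $T=tn$ with $t\ge1$. By (2.4) and Markov's inequality, the part of $\{n/2\le N\le3n\}$ where $b>t\sqrt n$ has measure at most $C/t$ for $dA/(ny)$. Hence $\sqrt b$ has mean $O(n^{1/4})$ there.

Next take $v=\log b$ and $T=\ell$, and put $\overline v=\min\{\log^+b,\ell\}$. Fix $R<R'<1$. By Fubini's theorem and Markov's inequality, for a set of $a$ of $P_n$-measure at least $\frac12$, the disc $B(a,R')$ contains at most $M$ zeros of $fg(f'g-fg')$, counted with multiplicity, and

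$$\int_{B(a,R')}\sqrt b\,d\sigma\le Cn^{1/4},\qquad\int_{B(a,R')}|\nabla\overline v|^2dA\le C\ell.$$

Let $S$ be the preimage of these zeros under $m_a$, and write $\Phi=Qe^q$ on $\{|w|<R'/R\}$. The first bound gives $\int|q'|^{1/2}dA\le Cn^{1/4}$. By subharmonicity, $|q'|\le C\sqrt n$ on $\mathbb D$. This proves (1).

If $10\Delta_i$ misses $S$, then on $8\Delta_i$ we have $\Phi'/\Phi=O(\sqrt n)$ and $\overline v\circ m_a=\log^+|\Phi'/\Phi|+O(1)$. By Poincaré's inequality, the subharmonic function $\log^+|\Phi'/\Phi|$ is within $O(\sqrt\ell)$ of a constant in $L^2(8\Delta_i)$. Its suprema on $6\Delta_i$ and on $\Delta_i$ therefore differ by $O(\sqrt\ell)$. This proves (2). □

**Proof of Theorem 1.1 (i)** It suffices to treat a fixed integer growth exponent $A$. For $r<1$, let $\mu$ be the radial measure on $\{|w|\le r\}$ with $\mu(\{|w|<t\})=2\nu(t)$, where

$$\nu(t)=\frac{\kappa R^2t^2}{1-R^2t^2}\quad(t\le r),\qquad\nu(t)=\nu(r)\quad(t\ge r).$$

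For $a$ in the support of $P_n$, the process $m_a^{-1}(\Lambda)$ has intensity $(1+o(1))\ell\mu$ on $\{|w|\le r\}$. Put

$$U(w)=\int_{|w|}^1\nu(t)\frac{dt}t,\qquad J=\int_0^1\nu(t)^2\frac{dt}t.$$

Then $\int U\,d\mu=2J$. For $R=1$ and $r\to1$,

$$U(r)\to\frac\kappa2,\qquad\mu(\mathbb D)\sim\frac\kappa{1-r},\qquad J\sim\frac{\kappa^2}{2(1-r)}.$$

Since $\beta<\kappa/2$, we can fix $r$ and then $R<1$ so that $U(r)>\beta$ and $\int(U-\beta)\,d\mu>J$. This fixes $M$.

Choose finitely many small disjoint discs $\Delta_i$ that almost fill $\{|w|<r\}$, and put $U_i=\inf_{2\Delta_i}U$. We can arrange that all $U_i>\beta$ and that, for some $c>0$ and every set $S$ of at most $M$ points,

$$\sum_{i\in I(S)}(U_i-\beta)\mu(\Delta_i)\ge J+c,\qquad I(S)=\{i:10\Delta_i\cap S=\emptyset\}. \tag{2.5}$$

We now cover the class of all pairs $(Qe^q,S)$ satisfying (1) and (2) of Lemma 2.2. As in [11], we quantize Taylor coefficients. For $k\le\ell\nu(r)$, record the $k$-th coefficient of $q$ with precision $n^\beta e^{-\ell_k}$, where

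$$\ell_k=\int_0^1(\ell\nu(t)-k)_+\frac{dt}t\ \ge\ \ell U(w)+k\log|w|.$$

Record also $I(S)$, and the zeros and poles of $Q$ with precision $n^{-U(0)}$. The number of possible records is at most

$$\exp\Big(2\sum_k\ell_k+O(\ell)\Big)=\exp\big(J\ell^2+O(\ell)\big).$$

The unrecorded coefficients contribute $O(n^{\beta-U_i})$ on $2\Delta_i$. So two functions with the same record have quotient $1+O(\ell n^{\beta-U_i})$ on $2\Delta_i$ for $i\in I(S)$. Choose one representative for each record.

With probability tending to $1$, each $\Delta_i$ contains $(1+o(1))\ell\mu(\Delta_i)$ points of $m_a^{-1}(\Lambda)$. Condition on these numbers, and apply Lemma 2.1 to each representative, independently on the discs with $i\in I(S)$. By (2.5), the union over all representatives has probability at most $e^{-c\ell^2+o(\ell^2)}$. Therefore, outside an event $\mathcal N_{n,a}$ whose probability tends to $0$ uniformly in $a$, no member of the class has, on each of its discs $\Delta_i$ with $i\in I(S)$, a primitive whose real part is constant on the nodes.

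By Fubini's theorem and Fatou's lemma, almost surely

$$\liminf_{n\to\infty}P_n\{a:\mathcal N_{n,a}\text{ occurs}\}=0.$$

If linearly independent $f,g=O(y^{-A})$ had the same modulus on $\Lambda$, then Lemma 2.2 and the primitives $\log(f/g)\circ m_a$ would make this measure at least $\frac12$ for all large $n$. So no such pair exists.

Finally, the sum of $y_\lambda$ over the nodes in $\{N\le n\}$ has mean comparable to $n\log n$ and bounded variance. By Jensen's formula, almost surely no nonzero function of polynomial growth vanishes on $\Lambda$. This settles linearly dependent pairs. The proof is complete. □

## 3 Part II: Real Interpolation at Random Nodes

We turn to (ii). Fix $0<\kappa<1$, and choose constants with

$$\frac\kappa2<\alpha'<\alpha<\frac12,\qquad0<\theta<\frac12,\qquad0<\varepsilon<10^{-3},\qquad\alpha(1+3\theta)<\frac12-60\varepsilon.$$

From now on $N=N_0+\log(1/y)$ and $N_x=N(x)$, where $N_0$ is a large constant chosen last. Constants do not depend on $N_0$, and $o(1)$ denotes a quantity that tends to $0$ uniformly as $N_0\to\infty$.

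Adding nodes only makes (ii) harder, and finitely many nodes can be absorbed in a common Blaschke factor. So we may assume that $\Lambda$ has intensity $\kappa\log N\,d\sigma$.

The first lemma uses the ray argument of Brudnyi and Ganzburg [5].

**Lemma 3.1** Let $F$ be continuous on a convex body $\Omega\subset\mathbb R^d$. Suppose that for all $a,b\in\Omega$, the function $F(a+\tau(b-a))$ extends analytically to $|\tau|\le10$ with the bound $e^H\max_\Omega|F|$. Then, for $T\ge1$,

$$|F|\ge e^{-CHT}\max_\Omega|F|$$

outside a set of relative volume at most $de^{-T}$. The constant $C$ is absolute.

**Proof** Let $a$ be a maximum point of $|F|$ and let $b\in\partial\Omega$. Cartan's minimum modulus estimate [13, Chapter I] gives the inequality for $\tau\in[0,1]$ outside a set of length $e^{-T}$. Now integrate in polar coordinates about $a$. □

The next lemma says that polynomials of degree $k$ can handle almost $2k$ random real conditions at subexponential cost.

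**Lemma 3.2** Let $\mathcal E$ range over a compact family of solid ellipses centred at $0$, and put

$$U(w)=\frac1{|\mathcal E|}\int_{\mathcal E}\log|1-w/\zeta|\,dA(\zeta).$$

Let $X(w)=1+bw$, where $|bw|\le\frac12$ on $2\mathcal E$, and let $m$ be a positive integer with $m|b|\asymp k$. Let $\Pi$ be a Poisson process on $\frac13\mathcal E$ of intensity at most $(2-3\eta)k/|\mathcal E|$, with $\eta>0$ fixed. With probability $1-O(k^{-11})$ there is a polynomial $P$ such that

$$\operatorname{Im}P(0)=1,\qquad\operatorname{Im}(X^mP)=0\ \text{ on }\Pi,\qquad\log|P|\le kU+k^{0.97}\ \text{ on }\mathbb C.$$

**Proof** Call an event *likely* if it has probability $1-O(k^{-11})$. Rescale so that $\int_{\mathcal E}\log|\zeta|\,dA=0$, and let $I$ be the mean of $U$ on $\mathcal E$.

*Step 1: a large determinant.* Take the points in $\mathcal E$ of a square grid of cell area $|\mathcal E|/k$. Add or remove $O(\sqrt k)$ grid points near the boundary to obtain $a_1,\dots,a_k$. Put $p_j=\prod_{i\ne j}(w-a_i)$. Comparing sums with integrals gives

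$$\log|p_j|\le kU+O(k^{2/3}),\qquad\sum_{i\ne j}\log|a_i-a_j|=k^2I+O(k^{5/3}).$$

Let $w_1^0,\dots,w_{2k}^0$ be independent and uniform in $\mathcal E$. Apply Bernstein's inequality to $\sum_j\log|w_i^0-w_j^0|$, conditionally on $w_i^0$, and then to $\sum_iU(w_i^0)$. It shows that the following is likely for each half of the sample:

$$\sum_{i\ne j}\log|w_i^0-w_j^0|=k^2I+O(k^{5/3}),\qquad k\sum_iU(w_i^0)=k^2I+O(k^{5/3}).$$

Up to sign, $\det[p_j(w_i^0)]$ is the product of the Vandermonde determinants of the $a_j$ and of the $w_i^0$. So for each half,

$$\log|\det[p_j(w_i^0)]|=k\sum_iU(w_i^0)+O(k^{5/3}). \tag{3.1}$$

Put $M=|X|^me^{kU}$. The function $\log M$ is $Ck$-Lipschitz on $2\mathcal E$. Let $v(w)\in\mathbb R^{2k}$ list the real and imaginary parts of the $X^mp_j(w)$, so that $|v|\le Me^{O(k^{2/3})}$. The determinant

$$\mathcal D(w_1,\dots,w_{2k})=\det[v(w_i)]$$

is harmonic in each variable. Apply $\partial$ in the first $k$ variables and $\overline\partial$ in the others. The result has modulus $2^{-k}$ times the product of the two numbers $|\det[(X^mp_j)'(w_i)]|$ belonging to the two halves. Moreover,

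$$(X^mp)'=mbX^{m-1}\Big(1+\frac Xm\frac d{dX}\Big)p,$$

and the operator in parentheses has eigenvalues $1+j/m\ge1$ on polynomials of degree less than $k$. By (3.1) and Cauchy's estimates,

$$\max_{|w_i-w_i^0|\le k^{-1/3}}|\mathcal D|\ge e^{-Ck^{5/3}}\prod_iM(w_i^0).$$

By Hadamard's inequality, Lemma 3.1 applies on this polydisc with $H=Ck^{5/3}$. Let $(w_i)$ be uniform in the polydisc and take $T=\log^2k$. Then it is likely that

$$|\mathcal D(w_1,\dots,w_{2k})|\ge e^{-k^{1.7}}\prod_iM(w_i). \tag{3.2}$$

The $w_i$ are independent, and their density on $\frac12\mathcal E$ is $1/|\mathcal E|$.

*Step 2: a function that is not small near $0$.* Let $j_0=\lfloor(2-\eta)k\rfloor$, and let $\mathcal S$ be the span of $v(w_1),\dots,v(w_{j_0})$. It is likely that at least $ck^{0.8}$ of the other points lie in $\Delta=\{|w|\le k^{-0.1}\}$. If $\operatorname{dist}(v,\mathcal S)\le e^{-k^{0.95}}M$ held throughout $\Delta$, then writing $|\mathcal D|$ as a product of successive distances would give

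$$|\mathcal D|\le e^{-ck^{1.75}+Ck^{5/3}}\prod_iM(w_i),$$

contrary to (3.2). So it is likely that some $P_0=\sum c_jp_j$ with $\sum|c_j|^2=1$ satisfies

$$\operatorname{Im}(X^mP_0)(w_i)=0\quad(i\le j_0),\qquad\max_\Delta|\operatorname{Im}(X^mP_0)|\ge e^{-2k^{0.95}}.$$

*Step 3: the value at $0$.* On $30\Delta$ we have $|X^mP_0|\le e^{Ck^{0.9}}$. By Lemma 3.1, at an independent uniform point $w_*\in\Delta$ it is likely that

$$|\operatorname{Im}(X^mP_0)(w_*)|\ge e^{-k^{0.96}}.$$

Hence there is a deterministic $w_*\in\Delta$ for which the existence of such a $P_0$ is likely.

Let $A(w)=w_*+X(w_*)w$, so that $X\circ A=X(w_*)X$. The process $A(\Pi)$ lies in $\frac12\mathcal E$ and has intensity at most $(2-2\eta)k/|\mathcal E|$. It can thus be realized as a subset of $\{w_1,\dots,w_j\}$, where the sequence $(w_i)$ is continued independently and $j$ is an independent Poisson variable of mean $(2-2\eta)k$. It is likely that $j\le j_0$.

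Since $|\nabla U|\le C/(1+|w|)$, we have $U\circ A\le U+Ck^{-0.1}$. A real multiple of $X(w_*)^mP_0\circ A$ is therefore the required $P$. □

We now transfer this lemma to the disc. Put

$$\xi_x(z)=\frac{1-|x|^2}{1-\overline xz},\qquad\mathcal K_x=\frac y{y_x}|\xi_x|^4,\qquad\omega=e^{\alpha(N\log N-N)}.$$

With $\rho=\rho(x,z)$, we have

$$|\xi_x|^2=\frac{y_x}y(1-\rho^2),\qquad\tfrac12(1-\rho^2)\le|\xi_x|\le2,\qquad(1-\rho^2)^3\le4\mathcal K_x.$$

For $|x|\ge\frac12$, let $\gamma=\alpha\log N_x$, and define

$$E_x(z)=(z/x)^m\,\xi_x(z)^{2\theta\gamma},\qquad m=\big\lceil2(1-\theta)\gamma|x|^2/y_x\big\rceil.$$

**Proposition 3.3** For every sufficiently small $s_0>0$ there is $\delta\in(0,\varepsilon/10)$ such that the following holds for large $N_0$. Fix $x$ with $|x|\ge\frac12$. With probability at least $1-(\log N_x)^{-10}$ there is an analytic function $L_x$ on $\mathbb D$ with

$$\operatorname{Im}L_x(x)=1,\qquad\operatorname{Im}L_x=0\ \text{ on }\Lambda\cap B(x,s_0)\setminus\{x\}, \tag{3.3}$$

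$$|L_x|\le\frac\omega{\omega(x)}\,\mathcal K_x\cdot\begin{cases}N_x^\delta&\text{on }B(x,s_0),\\ N_x^{-10\delta}&\text{elsewhere},\end{cases} \tag{3.4}$$

$$|L_x|+y_x|L_x'|\le N_x^{1/2-60\varepsilon}|\xi_x|^4. \tag{3.5}$$

The function $E_x$ also satisfies (3.4) and (3.5).

**Proof** Write $E_x=X^m$ with $X=(z/x)\xi_x^{2\theta\gamma/m}$. Define $w$ by $X=1+bw$, where $b=y_xX'(x)$. Then $|b|\asymp y_x$, and $w=(z-x)/y_x+O(\rho^2)$ near $x$. On all of $\mathbb D$ we have $|w|\le C/|\xi_x|$ and $|w'|\le C/y_x$.

By the definition of $m$,

$$|E_x|\le2(y_x/y)^\gamma e^{-\gamma g},\qquad g=(1-\theta)\Big[\log\frac{y_x}y-\frac{2|x|^2}{y_x}\log\Big|\frac zx\Big|\Big]+\theta\log\frac1{1-\rho^2}.$$

The bracket is nonnegative because $\log(1/y)$ is convex in $\log|z|$. Near $x$, and in suitable orthogonal coordinates $(u,v)$ for $w$,

$$g=g_2+O(|w|^3),\qquad g_2=a_1u^2+a_2v^2,\qquad a_1+a_2=2,\qquad a_1,a_2\ge\theta.$$

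Let $\mathcal E=\{(u/a_2)^2+(v/a_1)^2\le s^2\}$ and $V=\frac2\pi|\mathcal E|U$, with $U$ as in Lemma 3.2. The classical formula for the potential of an ellipse gives $V=g_2$ on $\mathcal E$. Area measure on $\mathcal E$ is a superposition of equilibrium measures of homothetic ellipses, so $V$ is nonnegative and increases with $s$. Hence, on all of $\mathbb C$,

$$0\le V\le g_2,\qquad V\le Cs^2\log(2+|w|/s).$$

Use the first bound on a small fixed neighbourhood of $x$ and the second outside it. For small $s$ this gives

$$\alpha'V(w(z))\le\tfrac12(\alpha+\alpha')g(z),\qquad z\in\mathbb D. \tag{3.6}$$

Take $k=\lfloor\frac2\pi\alpha'|\mathcal E|\log N_x\rfloor$, and take $s$ to be a large fixed multiple of $s_0$. The image of $\Lambda\cap B(x,s_0)$ under $w$ lies in $\frac13\mathcal E$ and has intensity at most $\frac2\pi\kappa(1+Cs)\log N_x$. Since $\kappa<2\alpha'$, Lemma 3.2 applies when $s_0$ is small. Put $L_x=E_xP(w)$. Then (3.3) holds, and (3.6) gives

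$$|L_x|\le N_x^{o(1)}(y_x/y)^\gamma(1-\rho^2)^{c\log N_x}.$$

Convexity of $N\log N$ gives $(y_x/y)^\gamma\le\omega/\omega(x)$. This proves (3.4) for small $\delta$.

Finally, $|z/x|^m\le2e^\gamma$, because $|x|^2\log|x|^{-2}\le y_x$. For small $s$ it follows that

$$|L_x|\le N_x^{o(1)}e^\gamma|\xi_x|^{2\theta\gamma}\Big(\frac C{s|\xi_x|}\Big)^{Cs^2\gamma}\le e^{(1+2\theta)\gamma}|\xi_x|^4.$$

Differentiating $X^mP(w)$ costs at most a factor $C\gamma/y_x$; for $P'$ use Cauchy's estimate on discs of radius $1/\gamma$. This proves (3.5). The choice $P=1$ gives the assertion about $E_x$. □

## 4 Part III: a Rounding Algorithm below the Critical Rate

We construct a nonconstant function $F$ in the Nevanlinna class that is real on $\Lambda$ outside a Blaschke sequence. Its derivative will oscillate at the frequency $K=N^{1/2-\varepsilon}$.

### 4.1 The nodes

We need a radial case of a construction going back to Seip [19].

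**Lemma 4.1** There is an analytic $\psi_0$ whose zero set $Z_0\subset\{|z|>\frac23\}$ is separated and for which $y|\psi_0|\asymp K\rho(\cdot,Z_0)$. All the constants are absolute.

**Proof** The Riesz measure of $\log(K/y)$ is $(1+o(1))\sigma$. Cut the disc into a central disc and successive annuli of masses $m_j=2^j$, $j\ge j_0$, where $j_0$ is a large absolute constant. Let $\log r_j$ be the mean of $\log|z|$ for this measure on the $j$-th piece. Put

$$\psi_0=K(0)\prod_jf_j,\qquad f_j=\frac{1-(z/r_j)^{m_j}}{1-(r_jz)^{m_j}}.$$

The sum $\sum_jm_j\log^+(|z|/r_j)$ equals $\log(K/y)-\log K(0)$ on the cutting circles and differs from it by $O(1)$ elsewhere.

Each $r_j^{m_j}f_j$ is a Blaschke factor in $z^{m_j}$, and $r_j^{m_j}$ stays away from $0$ and $1$. So the difference $\log|f_j|-m_j\log^+(|z|/r_j)$ is $O(m_jy)$ when $m_jy$ is small, and $O(|z|^{m_j})$ when $m_jy$ is large. The boundedly many remaining indices contribute $\log\rho(z,Z_0)+O(1)$. □

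Fix $s_0$ smaller than the separation constant of $Z_0$. We discard $\lambda\in\Lambda$ if one of the following holds:

- $|\lambda|<\frac12$;
- $B(\lambda,N_\lambda^{-1/2-\varepsilon})$ contains another point of $\Lambda$;
- $B(\lambda,N_\lambda^{-0.3})$ contains two other points of $\Lambda$;
- $B(\lambda,\frac12)$ contains more than $\log^2N_\lambda$ points of $\Lambda$.

For a node at a given position, the last three events have probability $O(N_\lambda^{-1-\varepsilon})$. By Mecke's formula, the discarded points almost surely form a Blaschke sequence. Let $\Lambda'$ be the set that remains.

The sum of $\mathcal K_x(z)$ over the $x\in\Lambda'\cup Z_0$ with $j\le|N_x-N(z)|<j+1$ is $O(e^{-j}\log^2(N+j))$. Therefore

$$\sum_{x\in\Lambda'\cup Z_0}N_x^a\,\mathcal K_x\le CN^a\log^2N,\qquad|a|\le1. \tag{4.1}$$

Call $\lambda,\lambda'\in\Lambda'$ *partners* if $0<\rho(\lambda,\lambda')\le\min\{N_\lambda,N_{\lambda'}\}^{-1/3}$. A point has at most one partner. Call $\lambda\in\Lambda'$ *bad* if it has a partner, or if the function $L_x$ of Proposition 3.3 fails to exist for $x=\lambda$ or for some $x\in Z_0\cap B(\lambda,s_0)$. The bad points split into *clusters*, each a single point or a pair of partners.

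The other points of $\Lambda'$, together with all points of $Z_0$, are called *regular*. If $L_\zeta$ does not exist for some $\zeta\in Z_0$, we put $L_\zeta=iE_\zeta$. Thus every regular node has a function $L_x$.

### 4.2 Paths of steepest descent

We first move the zeros of $\psi_0$ away from the nodes by successive perturbations, in the spirit of [8].

**Lemma 4.2** There is an analytic $\psi$ with one zero $\zeta^*$ within distance $o(N_\zeta^{-\varepsilon})$ of each $\zeta\in Z_0$, and with no other zeros. Its zero set $Z$ satisfies

$$y|\psi|\asymp K\rho(\cdot,Z),\qquad\rho(\lambda,Z)\ge N_\lambda^{-3\varepsilon}\quad(\lambda\in\Lambda').$$

**Proof** Put

$$\psi=\psi_0+\sum_{\zeta\in Z_0}c_\zeta\frac{K(\zeta)}{y_\zeta}\,\xi_\zeta^{\,\varepsilon\log N_\zeta},\qquad|c_\zeta|\le N_\zeta^{-2\varepsilon}.$$

Since $|\xi_\zeta|\le2$, (4.1) gives $y|\psi-\psi_0|=o(KN^{-\varepsilon})$. Rouché's theorem gives all the assertions except the last.

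Choose the $c_\zeta$ in order of increasing $|\zeta|$. The disc $B(\zeta,N_\zeta^{-\varepsilon})$ contains $O(\log^2N_\zeta)$ points of $\Lambda'$. By comparing areas, we can choose $c_\zeta$ so that at each of them the current partial sum has modulus at least $cKN^{-2\varepsilon}/(y\log N)$. On this disc, $|\xi_{\zeta'}|\le1-c$ for every later $\zeta'$. So all later terms together are $O(KN^{-2\varepsilon-c'}/y)$ there, for some $c'>0$. The last assertion follows. □

Let $q=\int_0^z\psi$. A *trajectory* from $z_0$ is a curve with $q(z(\tau))=q(z_0)-\tau$, $\tau\ge0$. Multiply $\psi$ by a unimodular constant outside a countable set, so that no trajectory from a point of $\Lambda'\cup Z$ runs into $Z$.

Near a point of $Z$, trajectories are hyperbolas in a coordinate of bounded distortion. So an arc of hyperbolic length $L\le1$ satisfies $\int\rho(z,Z)\,ds\ge cL^2$, where $ds$ is hyperbolic arc length. It follows that along a trajectory with $\rho(z_0,Z)\ge cN(z_0)^{-10\varepsilon}$,

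$$\tau\ge c\int_{z_0}^{z(\tau)}N^{1/2-11\varepsilon}\,ds. \tag{4.2}$$

For other starting points, (4.2) holds up to an additive constant that is locally bounded in $z_0$. In particular, trajectories cannot leave $\mathbb D$ in finite time.

For $\lambda\in\Lambda'$, let $T_\lambda\Phi$ be the integral of $\Phi\,dz$ along the trajectory from $\lambda$, oriented towards $\lambda$. For $\zeta\in Z_0$, let $T_\zeta\Phi$ be the integral along the curve formed by the two trajectories that leave $\zeta^*$.

### 4.3 A family of derivatives

Regular nodes will be controlled by the functions $L_x$, and bad nodes by movable zeros. For bad $\lambda$, put $r_\lambda=N_\lambda^{-1/2+20\varepsilon}$ and

$$h_\lambda=r_\lambda E_\lambda\,\frac{y_\lambda}{z-\lambda}\Big(1+\frac1{\psi(\lambda)(z-\lambda')}\Big).$$

The last factor is omitted if $\lambda$ has no partner $\lambda'$.

Let $\mathcal B$ be the set of families $t=(t_x)_{x\in\Lambda'\cup Z_0}$ with $|t_x|\le20$, where $t_x$ is real for regular $x$ and complex for bad $x$. For a cluster $\mathcal C$, put $H_{\mathcal C}=\sum_{\lambda\in\mathcal C}t_\lambda h_\lambda$. With the Weierstrass factor $\mathcal W(\xi)=(1-\xi)e^{\xi+\xi^2/2}$, define

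$$\Phi_t=e^qG,\qquad G=\exp\Big(\sum_{x\text{ regular}}t_xL_x\Big)\prod_{\mathcal C}\Big[(1+H_{\mathcal C})\prod_{\lambda\in\mathcal C}\mathcal W(\xi_\lambda)\Big].$$

The sum and product converge locally uniformly. The zeros of the $\mathcal W(\xi_\lambda)$ cancel the poles of the $H_{\mathcal C}$, so $\Phi_t$ is analytic.

Call the sets $B(\lambda,N_\lambda^{-0.4})$, for bad $\lambda$, the *small discs*. We have $|E_\lambda|\le C$ on $B(\lambda,2/\log N_\lambda)$, and (3.5) applies elsewhere. Hence, outside the small discs,

$$|h_\lambda|=o(1)|\xi_\lambda|^4,\qquad y|h_\lambda'|\le N_\lambda^{0.4}\mathcal K_\lambda.$$

Also $y|(\log\mathcal W(\xi_\lambda))'|=\mathcal K_\lambda/\rho(\lambda,\cdot)$. By (3.5) and (4.1),

$$y|G'/G|\le N^{1/2-50\varepsilon}\quad\text{outside the small discs}. \tag{4.3}$$

Suppose that $z_0$ is as in (4.2) and has distance at least $cN(z_0)^{-1/3}$ from the bad points. Integrate (4.3) along its trajectory, going around the small discs and using the maximum principle inside them. By (4.2),

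$$|G(z(\tau))|\le|G(z_0)|e^{\tau/8},\qquad\int_{z_0}^{z(\tau)}ds\le\frac\tau8. \tag{4.4}$$

For starting points in any compact set we likewise get the bounds $Ce^{\tau/8}$ and $C+\tau/8$, with $C$ depending on that set. So each $T_x\Phi_t$ converges, and it is continuous on $\mathcal B$ for coordinatewise convergence.

For a cluster $\mathcal C$, let $\pi_{\mathcal C}=\prod_{\lambda\in\mathcal C}(z-\lambda)$, and write $G=\pi_{\mathcal C}(1+H_{\mathcal C})G_{\mathcal C}$. Define

$$\Theta_x(t)=\arg T_x\Phi_t\quad(x\text{ regular}),\qquad\Theta_\lambda(t)=\frac{\psi(\lambda)\,T_\lambda\Phi_t}{r_\lambda y_\lambda\pi_{\mathcal C}'(\lambda)e^{q(\lambda)}G_{\mathcal C}(\lambda)}\quad(\lambda\in\mathcal C).$$

The next proof shows that $T_x\Phi_t\ne0$ for regular $x$, so we may fix a continuous branch of the argument on the convex set $\mathcal B$. Finally, put

$$W_\lambda=\omega(\lambda)\quad(\lambda\in\Lambda'),\qquad W_\zeta=N_\zeta^{3\delta}\omega(\zeta)\quad(\zeta\in Z_0),\qquad\|t\|=\sup_x\frac{|t_x|}{W_x}.$$

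**Lemma 4.3** If $N_0$ is large, then $|\Theta_\lambda(t)-t_\lambda|\le1$ for all bad $\lambda$. Moreover, for finitely supported $t,t'\in\mathcal B$,

$$\|\Theta(t)-\Theta(t')-(t-t')\|\le\tfrac12\|t-t'\|. \tag{4.5}$$

**Proof** A dot denotes differentiation in a finitely supported direction $\dot t$ with $\|\dot t\|\le1$. For (4.5) it suffices to show that $\dot\Theta_x=\dot t_x+o(W_x)$.

Put $h=\dot G/G$ and $h_0=\sum_{x\text{ regular}}\dot t_xL_x$. By (3.4) and (4.1),

$$|h_0|\le N^{5\delta}\omega\ \text{ on }\mathbb D,\qquad|h-h_0|\le N^{-0.07}\omega\ \text{ outside the small discs}.$$

For regular $x$ we have

$$\operatorname{Im}h_0(x)=\dot t_x+o(W_x). \tag{4.6}$$

Indeed, the nodes outside $B(x,s_0)$ contribute $O(N_x^{-6\delta}\omega(x))$. If $x\in\Lambda'$, the other nodes in that disc contribute nothing, by (3.3) and the definition of bad points. If $x\in Z_0$, they belong to $\Lambda'$ and contribute $O(N_x^{2\delta}\omega(x))$.

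Cauchy's estimate on discs of radius $1/\log N_x$ gives

$$h=h_0(x)+o(W_x)\quad\text{on }B(x,N_x^{-\varepsilon}),\text{ outside the small discs}. \tag{4.7}$$

Since $y|\nabla\log\omega|\le C\log N$, the proof of (4.4) also gives

$$|(Gh)(z(\tau))|\le CN(z_0)^{5\delta}\omega(z_0)|G(z_0)|e^{\tau/8}. \tag{4.8}$$

There are three cases. In each, $N$ and $K$ are evaluated at the node.

*Case 1: a regular $\lambda\in\Lambda'$.* We have $y_\lambda|\psi(\lambda)|\ge cN^{1/2-4\varepsilon}$. For $\tau\le N^\varepsilon$, the trajectory stays within distance $CN^{-1/2+5\varepsilon}$ of $\lambda$. There $G$ and $\psi$ are constant up to a factor $1+O(N^{-45\varepsilon})$. By (4.4) and (4.8), the range $\tau>N^\varepsilon$ gives a relative contribution smaller than any power of $1/N$. Thus

$$T_\lambda\Phi_t=(1+o(1))\frac{\Phi_t(\lambda)}{\psi(\lambda)},\qquad\frac{T_\lambda(\Phi_th)}{T_\lambda\Phi_t}=h_0(\lambda)+o(W_\lambda),$$

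where we used (4.7). Taking imaginary parts and using (4.6) settles this case.

*Case 2: $\zeta\in Z_0$.* Use the coordinate $v$ with $q=q(\zeta^*)-Kv^2$. Near $\zeta^*$ the contour is the real $v$-axis. Let $d=N^{-10\varepsilon}$. By Lemma 4.2, $\{|v|\le3d\}$ meets no small disc. On it,

$$\Phi_t\,dz=e^{-Kv^2+u(v)}dv,\qquad|u'|\le CN^{1/2-50\varepsilon},$$

and so $u''=o(K)$ for $|v|\le2d$. The exponent therefore has a critical point $v_*=O(N^{-49\varepsilon})$, and it equals its value at $v_*$ minus $(1+o(1))K(v-v_*)^2$.

Replace $[-d,d]$ by $v_*+[-d,d]$ and two short connecting segments. On these segments the integrand is smaller than at $v_*$ by a factor $e^{-Kd^2/2}$. The rest of the contour is controlled by (4.4) and (4.8), started at $v=\pm d$. Hence $T_\zeta\Phi_t$ is $(1+o(1))\sqrt{\pi/K}$ times the integrand at $v_*$, and the integral of the modulus has the same order. Now (4.7) and (4.6) apply as in Case 1.

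*Case 3: $\lambda$ in a cluster $\mathcal C$.* Here

$$\Theta_\lambda=\int_0^\infty\frac{\pi_{\mathcal C}(z)(1+H_{\mathcal C}(z))}{r_\lambda y_\lambda\pi_{\mathcal C}'(\lambda)}\cdot\frac{G_{\mathcal C}(z)\psi(\lambda)}{G_{\mathcal C}(\lambda)\psi(z)}\,e^{-\tau}d\tau,\qquad z=z(\tau).$$

The estimates for $G$ and $h$ hold for $G_{\mathcal C}$ and $\widetilde h=\dot G_{\mathcal C}/G_{\mathcal C}$, now without excluding the small discs of $\mathcal C$. So the range $\tau>N^\varepsilon$ is again negligible. For $\tau\le N^\varepsilon$, the second fraction is $1+O(N^{-45\varepsilon})$, and $z-\lambda=-(1+O(N^{-0.4}))\tau/\psi(\lambda)$.

Put $b=1/(\psi(\lambda)(\lambda-\lambda'))$, or $b=0$ if there is no partner. The second discarding rule gives $|b|\le CN^{5\varepsilon}$. The first fraction is affine in $(t_\lambda,t_{\lambda'})$. Up to errors $o(1)(1+\tau)^2$ in its three coefficients, it equals

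$$t_\lambda\big(1+b(1-\tau)\big)+t_{\lambda'}\,b(1-\tau).$$

Since $\int_0^\infty(1-\tau)e^{-\tau}d\tau=0$, we obtain $\Theta_\lambda=t_\lambda+o(1)$, and the derivatives of $\Theta_\lambda$ in $t_\lambda$ and $t_{\lambda'}$ are $1+o(1)$ and $o(1)$. Note that $W_{\lambda'}\asymp W_\lambda$.

Differentiation in all the other variables multiplies the integrand by $\widetilde h(z)-\widetilde h(\lambda)$. Cauchy's estimate on $B(\lambda,cN^{-1/3})$ bounds this by $CN^{-1/6+6\varepsilon}W_\lambda$ for $\tau\le N^\varepsilon$. Its contribution is therefore $o(W_\lambda)$. The proof is complete. □

### 4.4 Rounding

We round forward at new nodes and correct backward at old ones. The forward step resembles Babai's nearest-plane algorithm [3].

**Lemma 4.4** There is $t\in\mathcal B$ for which all the numbers $T_x\Phi_t$ are real.

**Proof** We seek $\Theta_x\in\pi\mathbb Z$ at regular nodes and $\Theta_x=0$ at bad nodes. The sets $J_k=\{x:W_x\le e^k\}$ are finite, and $J_0$ is empty. Suppose that $t$ is supported in $J_{k-1}$ and solves the equations there.

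Keep the old target values $a_x$. For $x\in J_k\setminus J_{k-1}$, choose an admissible target with $|a_x-\Theta_x(t)|\le2$. At a bad node this is possible by Lemma 4.3, because $t_x=0$. Then $\|a-\Theta(t)\|\le2e^{1-k}$ on $J_k$.

By (4.5), the map $t'\mapsto t'-\Theta(t')+a$, restricted to the coordinates in $J_k$, is a contraction of the ball $\|t'-t\|\le4e^{1-k}$ into itself. Its fixed point solves the equations on $J_k$. The total possible change of one coordinate over all stages is at most

$$\sum_{k:\ e^k\ge W_x}4e^{1-k}W_x<18.$$

So all these balls lie in $\mathcal B$, and the solutions converge coordinatewise. By continuity, the limit solves all the equations. □

Fix this $t$, and let $F$ be a primitive of $\Phi=\Phi_t$.

**Lemma 4.5** The function $\operatorname{Im}F$ is constant on $\Lambda'$.

**Proof** The points whose trajectories avoid $Z$ are dense. For such a point $z$, let $c(z)$ be the limit of $F$ along its trajectory. Since $F(\lambda)=c(\lambda)+T_\lambda\Phi$, it suffices to show that $\operatorname{Im}c$ is constant. The set $\mathbb D\setminus Z$ is connected, and $c$ is constant along trajectories. So it suffices to compare two such points $a,b$ joined by a short arc $J\subset\mathbb D\setminus Z$ on which $\operatorname{Re}q$ is constant.

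Move $J$ along trajectories for time $\tau$. Whenever it meets a zero $\zeta^*$ it splits, and the two new endpoints follow the two trajectories that leave $\zeta^*$. Each zero is met at most twice. By (4.4), the zeros met lie within hyperbolic distance $C+\tau/8$ of $J$, so there are $O(e^{\tau/8})$ of them.

At time $\tau$, each piece has bounded length for $|\psi||dz|$, and hence bounded hyperbolic length, as in (4.2). On each piece, $\Phi=O(e^{-7\tau/8})$. The parts of the splitting trajectories beyond time $\tau$ contribute $O(e^{-\tau/2})$ each. Adding the increments of $F$ along the pieces and the splitting trajectories gives

$$c(a)-c(b)=\sum_{\zeta^*\text{ met before }\tau}\pm T_\zeta\Phi+O(e^{-\tau/4}).$$

The sum is real. Let $\tau\to\infty$. □

### 4.5 Bounded characteristic

**Lemma 4.6** If $N_0$ is large, then almost surely $F$ belongs to the Nevanlinna class.

**Proof** By Rouché's theorem, $\Phi$ has as many zeros in the small discs of a cluster as the cluster has points, and it has no other zeros. Let $P=\prod\mathcal W(\xi_a)$, taken over these zeros $a$, and write $\Phi=Pe^Q$. By (4.3), $y|Q'|\le CK$ outside the doubled small discs, and hence everywhere by the maximum principle. Moreover,

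$$\log|P|\le S:=C\sum_{\lambda\text{ bad}}|\xi_\lambda|^3.$$

Let $\Gamma_n$ be the circle $\{y=e^{-n}\}$, with normalized arc length, and put $p=n^{-1+\varepsilon}$.

We estimate $P$ by exponential moments, as is done for random zero sets in [4]. Partition $\mathbb D$ into Whitney cells $\mathcal R$, and let $b_{\mathcal R}$ count the bad points in $\mathcal R$. Then $b_{\mathcal R}\le C\log^2N_{\mathcal R}$. By Proposition 3.3 and Mecke's formula, $\mathbb Eb_{\mathcal R}\le C(\log N_0)^{-8}$. The variable $b_{\mathcal R}$ depends only on the nodes within a bounded hyperbolic distance of $\mathcal R$. So the cells split into boundedly many classes of independent variables.

For $z\in\Gamma_n$, put $a_{\mathcal R}=\sup_{x\in\mathcal R}|\xi_x(z)|^3$. Then $\sum a_{\mathcal R}\le Cn$, and $pa_{\mathcal R}b_{\mathcal R}\to0$ uniformly as $n\to\infty$. Hölder's inequality over the classes gives, for large $n$,

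$$\mathbb E\,e^{2pS(z)}\le\exp\Big(Cp\sum_{\mathcal R}a_{\mathcal R}\,\mathbb Eb_{\mathcal R}\Big)\le e^{pn/2},$$

provided that $N_0$ is large. We now fix $N_0$; from here on, constants may depend on $F$. By the Borel-Cantelli lemma, almost surely

$$\int_{\Gamma_n}|P|^{2p}\le n^2e^{pn/2}\qquad\text{for all large }n.$$

For $e^Q$ we use the usual integral means argument for Bloch functions (see [17, Chapter 8]). The function $v=\operatorname{Re}Q+\frac12\log y$ satisfies $\Delta v=-2/y^2$ and $|\nabla v|\le CK/y$. Inside $\Gamma_n$ we have $pK^2=O(n^{-\varepsilon})$, so $e^{2pv}$ is superharmonic there for large $n$. Thus $\int_{\Gamma_n}|e^Q|^{2p}\le Ce^{pn}$. By the Cauchy-Schwarz inequality,

$$\int_{\Gamma_n}|\Phi|^p\le Cn\,e^{3pn/4}.$$

Let $I_n(\vartheta)$ be the integral of $|\Phi|$ along the radius of argument $\vartheta$, from $\Gamma_{n-1}$ to $\Gamma_n$. The $L^2$ maximal theorem, applied to the subharmonic function $|\Phi|^{p/2}$, gives $\int I_n^p\,d\vartheta\le Cne^{-pn/4}$. Since $\log(1+x)\le x^p/p$,

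$$\sum_n\int_0^{2\pi}\log(1+I_n)\,d\vartheta\le C+C\sum_nn^2e^{-n^\varepsilon/4}<\infty.$$

Hence $\sup_r\log^+|F(re^{i\vartheta})|$ is integrable. □

**Proof of Theorem 1.1 (ii)** By Lemma 4.5, we may add a constant to make $F$ real on $\Lambda'$. By Lemma 4.6, $F=u/v$ with $u,v\in H^\infty$. Let $B_0$ be the Blaschke product of the discarded points, and put

$$f=B_0(u+iv),\qquad g=B_0(u-iv).$$

Then $|f|=|g|$ on $\Lambda$. The two functions are linearly independent because $F$ is not constant.

For fixed $\vartheta$, the disc $B((1-2^{-j})e^{i\vartheta},\frac1{10})$ meets $\Lambda$ with probability tending to $1$ as $j\to\infty$. So almost surely, almost every boundary point is a nontangential limit of nodes. Therefore $|f|=|g|$ almost everywhere on $\partial\mathbb D$, and $f$ and $g$ have the same outer factor. Dividing by it gives the required inner functions. The proof is complete. □

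## 5 Examples

**Example 5.1** Let $\Lambda$ be the Möbius invariant Poisson process with a constant density $D>0$. Almost surely the complex coefficients $\langle f,e_\lambda\rangle$ determine every $f\in H^2$, however small $D$ is. By Theorem 1.1 (ii), their moduli almost surely fail to do so, however large $D$ is. Since the ambiguous pair consists of inner functions, knowing $|f|$ on the whole unit circle as well does not help. In the factorization used in Scheme I of [18], it is the inner factor that is lost.

**Example 5.2** Consider the Cauchy wavelet with Fourier transform $\xi^pe^{-2\pi\xi}1_{\{\xi>0\}}$, where $p>0$. Up to a known nonvanishing factor, its wavelet transform maps the analytic signals in $L^2(\mathbb R)$ onto a weighted Bergman space of the upper half-plane [1, Section 2.3]. Transport $\Lambda$ to the time-scale plane by the Cayley transform. Under the hypothesis of Theorem 1.1 (i), the sampled scalogram almost surely determines every analytic signal up to a global phase. Under the hypothesis of (ii), it almost surely does not. The critical rate (1.1) is thus independent of the order $p$.

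## References

[1] Alaifari R, Bartolucci F, Wellershoff M. Unique wavelet sign retrieval from samples without bandlimiting. arXiv:2302.08129

[2] Alaifari R, Wellershoff M. Phase retrieval from sampled Gabor transform magnitudes: counterexamples. Journal of Fourier Analysis and Applications, 2022, **28**: 9

[3] Babai L. On Lovász' lattice reduction and the nearest lattice point problem. Combinatorica, 1986, **6**: 1–13

[4] Bomash G. A Blaschke-type product and random zero sets for Bergman spaces. Arkiv för Matematik, 1992, **30**: 45–60

[5] Brudnyi Yu A, Ganzburg M I. On an extremal problem for polynomials in $n$ variables. Mathematics of the USSR-Izvestiya, 1973, **7**: 345–356

[6] Chalendar I, Partington J R. Phase retrieval on circles and lines. arXiv:2403.16255

[7] de Dios Pont J, Greilhuber J, Liehr L, Taylor M A. Phase retrieval from a uniformly discrete point set. arXiv:2609.28341

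[8] Donaldson S K. Symplectic submanifolds and almost-complex geometry. Journal of Differential Geometry, 1996, **44**: 666–705

[9] Garnett J. Bounded Analytic Functions. New York: Springer, 2007

[10] Grohs P, Liehr L, Rathmair M. Phase retrieval in Fock space and perturbation of Liouville sets. arXiv:2308.00385

[11] Kolmogorov A N, Tikhomirov V M. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Matematicheskikh Nauk, 1959, **14**(2): 3–86

[12] Last G, Penrose M. Lectures on the Poisson Process. Cambridge: Cambridge University Press, 2017

[13] Levin B Ya. Distribution of Zeros of Entire Functions. Providence: American Mathematical Society, 1980

[14] Li Y F, Zhou C. Phase retrieval of finite Blaschke projection. Mathematical Methods in the Applied Sciences, 2020, **43**(15): 9090–9101

[15] Mallat S, Waldspurger I. Phase retrieval for the Cauchy wavelet transform. Journal of Fourier Analysis and Applications, 2015, **21**: 1251–1309

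[16] Perez R III. A note on the phase retrieval of holomorphic functions. arXiv:2009.02061

[17] Pommerenke Ch. Boundary Behaviour of Conformal Maps. Berlin: Springer, 1992

[18] Qu W, Qian T, Deng G T, Li Y F, Zhou C X. Analytic phase retrieval based on intensity measurements. Acta Mathematica Scientia, 2021, **41B**(6): 2123–2135

[19] Seip K. On Korenblum's density condition for the zero sequences of $A^{-\alpha}$. Journal d'Analyse Mathématique, 1995, **67**: 307–322
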